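\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\nm}[1]{\|#1\|}

\begin{document}

\title{Learning with Exponential Sums from Arbitrary Linear Samples without an Entropy Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
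\maketitle

\begin{abstract}
General guarantees for learning with a nonlinear model class ask for a number of samples equal to the variation of the class times its entropy. For sums of $s$ exponentials this product is at least of order $s^2$. We remove the entropy factor for this class, in every fixed dimension, with no separation of the exponents and no bound on the coefficients. For arbitrary scalar linear samples, the variation of a somewhat larger class of exponential sums suffices, up to logarithms. For pointwise samples, both the number of samples and the running time are linear in $s$ up to logarithms. This improves the polynomial bounds known for Fourier interpolation without a frequency gap. When each sample is the restriction of the function to an $r$-dimensional plane in $\bbR^d$, the sample complexity is $s^{1-r/d}$ up to logarithms, with a matching lower bound. These results rest on a structural theorem: every exponential sum, however ill conditioned, is nearly sparse, with bounded coefficients, in one fixed dictionary.
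\end{abstract}

\section{Introduction}

A basic task in approximation and machine learning is to recover a function from a few linear samples using a nonlinear model class. Adcock, Cardenas and Dexter \cite{ACD} proved a very general guarantee for this task. Their number of samples is a product of two factors: the \textit{variation}, which measures how large a single sample can be on the class, and a squared entropy integral. If the samples are scalar and the class contains an $s$-dimensional subspace, then both factors are at least of order $s$. The guarantee is therefore quadratic.

They avoid this loss when the unit ball of the class lies in the convex hull of a small set of moderate variation, as happens for sparse vectors and incoherent samples. They also note that the generic construction of such a set brings the quadratic scaling back \cite[\S 5.1]{ACD}. This leaves the following question: \textit{can the entropy factor be removed when the nonlinear parameters vary continuously, so that the atoms of the model may be arbitrarily close to linearly dependent?}

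We answer this question for the classical model class of this kind, the exponential sums. Our results have the following features:
\begin{enumerate}[(i)]
\item the exponents are complex vectors that may cluster arbitrarily, and the coefficients are unrestricted;
\item the target function need not belong to the class;
\item the main guarantee allows any scalar linear samples, drawn from possibly different distributions;
\item for samples on points, lines or planes, the sample counts are optimal up to logarithms.
\end{enumerate}

\subsection{The framework}\label{s:setup}

Fix $d \geq 1$ and let $D = [0,1]^d$. The constants $C,c>0$, and those implied by $\lesssim$, depend only on $d$. We write $\nm{\cdot}$ for the norm of $L^2(D)$ and $\nm{\cdot}_E$ for that of $L^2(E)$. We use the setup of \cite{ACD} in the following form.

\begin{itemize}
\item For $s \in \bbN$ and $F \geq 1$, the model class is
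\[
\bbU_{s,F} = \Big\{ t \mapsto \sum_{j=1}^s c_j \E^{\lambda_j \cdot t} : c_j \in \bbC,\ \lambda_j \in \bbC^d,\ |\lambda_j|_\infty \leq F \Big\}.
\]
Its difference set is $\bbU_{2s,F}$.
\item The target $x$ lies in a vector space $\bbX_0$ of square-integrable functions on $D$ that contains all exponential sums.
\item The sampling operators $A_1,\ldots,A_m$ are independent random linear functionals on $\bbX_0$. We put $\nm{x}_m^2 = \frac1m \sum_i |A_i(x)|^2$ and assume \textit{nondegeneracy}: for some $0<\alpha\leq\beta$,
\begin{equation}\label{nondeg}
\bbE \nm{f}_m^2 \geq \alpha \nm{f}^2 \quad \forall f \in \bbU_{2s,F}, \qquad \bbE \nm{x}_m^2 \leq \beta \nm{x}^2 \quad \forall x \in \bbX_0 .
\end{equation}
\item The data $b_1,\ldots,b_m$ satisfy $\frac1m \sum_i |b_i - A_i(x)|^2 \leq \chi$. The noise may be adversarial.
\end{itemize}
Let $\cL(u) = \frac1m \sum_i |b_i - A_i(u)|^2$. Since the class is not closed, we take any measurably chosen $\hat{x} \in \bbU_{s,F}$ with $\cL(\hat{x}) \leq \inf_{\bbU_{s,F}} \cL + \gamma$. Given $\theta \geq \nm{x}$, we set $\check{x} = \min\{1,\theta/\nm{\hat{x}}\}\hat{x}$. The guarantee we seek is
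\begin{equation}\label{errbd}
\bbE \nm{x - \check{x}}^2 \lesssim \frac{\beta}{\alpha} \inf_{u \in \bbU_{s,F}} \nm{x-u}^2 + \theta^2 \epsilon + \frac{\gamma + \chi}{\alpha}.
\end{equation}

\subsection{Contributions}

We begin with the simplest consequence of our results.

\begin{theorem}[Simplified main result]
Let $L = \log(4sF)$ and $0<\epsilon<1$. There is an explicit probability density $\nu$ on $D$ with the following property. If $A_i(x) = x(t_i)/\sqrt{\nu(t_i)}$ with independent $t_i \sim \nu$, and
\[
m \geq C \cdot s \cdot L^d \cdot \left[ L^4 + \log(2/\epsilon) \right],
\]
then \eqref{errbd} holds with $\alpha$ and $\beta$ replaced by $1$.
\end{theorem}

This is contained in Theorem \ref{t:points}. Our full results are as follows.
\begin{enumerate}[(a)]
\item \textit{Sparse representation (Theorem \ref{t:sparse}).} Up to relative error $\eta$, every element of $\bbU_{s,F}$ is a combination of $s \cdot \mathrm{polylog}(sF/\eta)$ atoms from one fixed dictionary. The coefficients are bounded by the norm of the function, and the atoms are themselves short exponential sums.
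\item \textit{Arbitrary linear samples (Theorem \ref{t:main}).} The squared entropy integral in \cite{ACD} can be replaced by the fourth power of a logarithm. In exchange, the variation is taken over sums with polylogarithmically more terms and polynomially larger exponents.
\item \textit{Pointwise samples (\S\ref{s:points}).} A near-linear number of samples suffices, and a near-best approximation can be computed in near-linear time.
\item \textit{Block samples (\S\ref{s:blocks}).} If one sample reveals the function on an $r$-dimensional plane, then $s^{1-r/d}$ samples are necessary and, up to logarithms, sufficient. This is fewer than any bound proportional to the variation can give.
\end{enumerate}
The dimension is fixed throughout, and we have not optimized the logarithms. The algorithms in (c) and (d) return piecewise trigonometric polynomials. They do not estimate the exponents, which cannot be recovered stably without separation.

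\subsection{Related work}

Christoffel sampling is near-optimal for linear spaces. For nonlinear spaces this is in general unclear \cite[\S 9.6]{Adc}. For finite dictionaries, closely related questions are studied under the name of universal sampling discretization \cite{DKT,DRT}.

For $d=1$ and imaginary exponents, learning $\bbU_{s,F}$ from point values is called \textit{Fourier interpolation}. Near-linear sample bounds are known under separation or incoherence assumptions \cite{CC,PS,TBSR}. Without these, Chen, Kane, Price and Song \cite{CKPS} obtained bounds polynomial in $s$ and $\log F$. Chen and Price \cite{CP} reduced the number of samples to $s^4$, up to logarithms, and Song, Sun, Weinstein and Zhang \cite{SSWZ} attained this in polynomial time. The optimal variation was known to be near-linear in $s$ \cite{BE,CP,EMM}, so the loss lay in the entropy factor. Sharper entropy estimates can lower the exponent, but no product of variation and entropy goes below $s^2$. To our knowledge, our bounds are the first near-linear ones, even in this case.

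Several ingredients of the proofs come from elsewhere. Reproducing filters for shift-invariant spaces, and their convolution squares, are used in the adaptive denoising theory of Nemirovski and coauthors \cite{HJNO}. The filter in Lemma \ref{l:filter} is a continuous, multivariate form of the one that Ostrovskii \cite{Ost} built from the Christoffel function to denoise fully observed sequences. We raise it to a high power and threshold it. On a half-line, exponential sums correspond to rational functions, and Theorem \ref{t:sparse} is a relative of the Besov estimates of Peller and Pekarskii \cite{Pek,Pel}. The annihilating polynomial in Lemma \ref{l:crude} follows an idea from Tur\'an's power sum method that is also used in \cite{CKPS,CP}. Lemma \ref{l:conc} is a variant of the argument of Rudelson and Vershynin \cite{RV}; see also \cite{GMPT}. The fast algorithm calls the sparse FFT of \cite{HIKP}. The iteration of medians and thresholding used for block samples is familiar from sparse Fourier transforms \cite{NSW}.

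\subsection{Outline}

We give examples in \S\ref{s:examples} and notation in \S\ref{s:concepts}. The main results are in \S\ref{s:main}, and their applications are in \S\ref{s:points} and \S\ref{s:blocks}. The proofs occupy \S\ref{s:tools}--\ref{s:last}.

\section{Examples}\label{s:examples}

\subsection{Sampling problems}

\begin{example}[Pointwise and multi-sensor samples]
Weighted regression corresponds to $A_i(x) = x(t_i)/\sqrt{\nu(t_i)}$ with $t_i \sim \nu$. More generally, the $i$th sample may be taken by a sensor with a bounded profile $h_i$, so that $A_i(x) = h_i(t_i) x(t_i)/\sqrt{\nu(t_i)}$. If $\nu > 0$ and $\alpha \leq \frac1m \sum_i |h_i|^2 \leq \beta$ on $D$, then \eqref{nondeg} holds.
\end{example}

\begin{example}[Samples along lines and planes]\label{ex:planes}
A sensor that records a space--time field continuously observes it on a line. An MRI readout observes a Fourier transform on a line. Such samples take values in an infinite-dimensional space. They are treated in \S\ref{s:blocks}.
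\end{example}

\subsection{Model classes}

\begin{example}[Modes and shallow networks]
Imaginary exponents give Fourier sparse functions with frequencies off any grid. Complex exponents give damped modes. The class $\bbU_{2s,F}$ contains all width-$s$ networks $\sum_j c_j \cos(w_j \cdot t + \vartheta_j)$ with freely chosen inner weights $|w_j|_\infty \leq F$.
\end{example}

\begin{example}[Degenerate limits]\label{ex:poly}
Replace $t_i$ by $(\E^{\I h t_i}-1)/(\I h)$ and let $h \to 0$. This shows that every polynomial of degree less than $\lfloor s^{1/d} \rfloor$ in each variable is a uniform limit of elements of $\bbU_{s,1}$. The same is true of every polynomial of degree less than $s$ in one linear form. In particular, the coefficients $c_j$ are not bounded by any multiple of $\nm{f}$. This is why rounding the exponents to a grid does not reduce the problem to compressed sensing.
\end{example}

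\section{Key concepts}\label{s:concepts}

\subsection{Variation and empirical nondegeneracy}

Following \cite{ACD}, the \textit{variation} $\Phi(\bbV)$ of a cone $\bbV \subseteq \bbX_0$ is the least constant such that, almost surely,
\[
|A_i(f)|^2 \leq \Phi(\bbV) \nm{f}^2 \qquad \forall f \in \bbV,\ i = 1,\ldots,m.
\]
We say that \textit{empirical nondegeneracy} holds if
\begin{equation}\label{empnd}
\tfrac12 \alpha \nm{f}^2 \leq \nm{f}_m^2 \leq \tfrac32 \beta \nm{f}^2 \qquad \forall f \in \bbU_{2s,F}.
\end{equation}

\subsection{Boxes and local Fourier bases}\label{s:boxes}

A \textit{box} $Q$ is a product of compact intervals, and $aQ$ is its concentric dilate by the factor $a$. Let $e_\xi(t) = \E^{2\pi \I \xi \cdot t}$ for $\xi \in \bbZ^d$. Translating, dilating and normalizing gives an orthonormal basis $\{e_{Q,\xi}\}$ of $L^2(Q)$. Its elements are periodic functions on $\bbR^d$ of modulus $|Q|^{-1/2}$. We write $f_{Q,\xi} = \int_Q f\, \overline{e_{Q,\xi}}$.

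For $0 < \rho \leq 1/4$, let $D_\rho = [\rho,1-\rho]^d$. Put $\ell_j = \frac12 (7/9)^j$ and $\ell'_j = \frac78 \ell_j$, and let $J$ be the first index with $\ell'_J \leq \rho$. Consider the intervals
\[
I_j = [\tfrac12 \ell_j, \tfrac32 \ell_j] \quad (0 \leq j \leq J), \qquad 1 - I_j \quad (1 \leq j \leq J).
\]
Note that $\frac14 I_j = [\ell'_j,\ell'_{j-1}]$. Let $\cQ_\rho$ be the set of all products of $d$ such intervals. The following properties are immediate.
\begin{enumerate}[(W1)]
\item $|\cQ_\rho| \lesssim \log^d(1/\rho)$. Each $Q \in \cQ_\rho$ lies in $D$ and has sides of length at least $\rho/2$.
\item Each point lies in at most $C$ of the boxes, and $|Q| \asymp \prod_i t_i(1-t_i)$ for $t \in Q$.
\item The boxes $\frac14 Q$ have disjoint interiors and cover $D_\rho$.
\end{enumerate}

\section{Main results}\label{s:main}

\subsection{Sparse representation}

\begin{theorem}[One dictionary for all exponential sums]\label{t:sparse}
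Let $0 < \eta \leq 1/2$ and $L = \log(2sF/\eta)$. There are functions $\psi_1,\ldots,\psi_N$, depending only on $d,s,F,\eta$, with $\log(2N) \lesssim L$ and the following properties.
\begin{enumerate}[(i)]
\item Each $\psi_j$ is a sum of at most $CL^d$ exponentials with $|\lambda|_\infty \leq \E^{CL}$.
\item $\nm{\sum_j c_j \psi_j} \lesssim \nm{c}_2$ for all $c \in \bbC^N$.
\item For every $f \in \bbU_{s,F}$ there is $c \in \bbC^N$ with at most $CsL^{2d}$ nonzero entries such that
\[
\nm{c}_2 \lesssim \nm{f}, \qquad \Big\| f - \sum_j c_j \psi_j \Big\| \leq \eta \nm{f}.
\]
\end{enumerate}
\end{theorem}

The bounds in (iii) involve only $\nm{f}$, so they survive the degenerations of Example \ref{ex:poly}. Since $\nm{c}_1 \lesssim \sqrt{s} L^d \nm{f}$, they supply an approximate form of the convex hull assumption of \cite[\S 4.3]{ACD}. Property (i) is what allows arbitrary samples: both the approximant and the error are again exponential sums, so the variation controls their samples.

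\subsection{General result}

\begin{theorem}[Variation without entropy]\label{t:main}
Consider the setup of \S\ref{s:setup}. Let $0<\epsilon<1$, $L = \log(4sFm)$, $s^+ = \lceil CsL^{3d} \rceil$ and $F^+ = \E^{CL}$. Suppose that
\begin{equation}\label{meascond}
m \geq C \cdot \frac{\beta}{\alpha^2} \cdot \Phi(\bbU_{s^+,F^+}) \cdot \left[ L^4 + \log(2/\epsilon) \right].
\end{equation}
Then \eqref{empnd} holds with probability at least $1-\epsilon$, and \eqref{errbd} holds for every $x \in \bbX_0$.
\end{theorem}

The samples need not be local or compatible with translations. Apart from $\alpha$ and $\beta$, they enter \eqref{meascond} only through the variation. Thus the active learning strategy of \cite{ACD}, which is to minimize the variation, now minimizes the only non-logarithmic factor.

\section{Application to pointwise samples}\label{s:points}

Let $\rho = c/(s^4F)$, with $c$ small enough that $\nm{f}^2_{D \setminus D_\rho} \leq \nm{f}^2/100$ on $\bbU_{2s,F}$. This is possible by Lemma \ref{l:crude}. Define the probability density
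\begin{equation}\label{density}
\nu(t) = Z^{-d} \prod_{i=1}^d \frac{1}{t_i(1-t_i)} \quad \text{for } t \in D_\rho, \qquad Z = 2\log\frac{1-\rho}{\rho},
\end{equation}
with $\nu = 0$ elsewhere. Independent samples $A(x) = x(t)/\sqrt{\nu(t)}$, $t \sim \nu$, satisfy \eqref{nondeg} with $\alpha = 0.99$ and $\beta = 1$. By \eqref{nikolskii} below, $\Phi(\bbU_{s',F'}) \leq (2Z)^d s'$ for all $s'$ and $F'$. Theorem \ref{t:main} therefore gives a near-linear bound. Working box by box saves some logarithms.

\begin{theorem}[Near-linear sample complexity]\label{t:points}
Let $L = \log(4sF)$, $0<\epsilon<1$ and $m \geq C s L^d [L^4 + \log(2/\epsilon)]$. For the samples above, \eqref{empnd} holds with probability at least $1-\epsilon$, and \eqref{errbd} holds for every $x \in \bbX_0$.
\end{theorem}

Least squares over $\bbU_{s,F}$ is a nonconvex problem. A different estimator is fast. We count an arithmetic operation, or an evaluation of an elementary function, as one operation.

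\begin{theorem}[Near-linear time]\label{t:fast}
Let $0<\eta,\epsilon \leq 1/2$ and $L = \log(2sF/\eta)$. There is a randomized algorithm that uses at most $C s L^{C} \log^2(2/\epsilon)$ point evaluations and operations, and has the following property. For every Borel function $x \in L^2(D)$, it returns a piecewise trigonometric polynomial $\hat{x}$ such that, with probability at least $1-\epsilon$,
\begin{equation}\label{algbd}
\nm{x - \hat{x}} \leq C \inf_{u \in \bbU_{s,F}} \nm{x-u} + \eta \nm{x}.
\end{equation}
\end{theorem}

\begin{remark}[Polytopes]\label{r:polytope}
Both theorems extend to any finite union of $d$-dimensional simplices, with constants depending on the domain. Indeed, choose affine coordinates in which a simplex is $\{t \geq 0 : \sum_i t_i \leq 1\}$ and a given point $a$ of it has $\sum_i a_i < 1$. For small $h$, the box $\prod_i [0,a_i+h]$ is a relative neighbourhood of $a$ in the simplex. By compactness, the domain is a finite union of parallelepipeds. Affine maps preserve exponential sums, so we may sample each parallelepiped separately, and then add the inequalities \eqref{empnd} or patch the outputs. This covers sparse expansions in a Fourier extension frame \cite{AH} on a polytope, with no dependence on a Riesz constant.
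\end{remark}

\section{Application to block sampling}\label{s:blocks}

We now return to Example \ref{ex:planes}. An \textit{$r$-plane sample} is the restriction of $x$ to the intersection of $D$ with an $r$-dimensional affine plane. For $r=0$ it is a point evaluation.

\begin{theorem}[Upper bound]\label{t:planes}
Let $1 \leq r < d$, $0<\eta,\epsilon \leq 1/2$ and $L = \log(2sF/\eta)$. There is a method that uses
\[
m \lesssim s^{1-r/d} \cdot L^{3d} \cdot \log(2/\epsilon)
\]
random $r$-plane samples, chosen independently of $x$, and satisfies \eqref{algbd} with probability at least $1-\epsilon$ for every Borel function $x \in L^2(D)$.
\end{theorem}

\begin{theorem}[Lower bound]\label{t:lower}
Let $0 \leq r < d$ and $C_0 \geq 1$. Suppose that a randomized method takes at most $m$ $r$-plane samples, possibly adaptively. Suppose also that, for every bounded Borel function $x$, its output satisfies
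\[
\nm{x - \hat{x}} \leq C_0 \inf_{u \in \bbU_{s,1}} \nm{x-u} + \tfrac12 \nm{x}
\]
with probability at least $2/3$. Then $m \geq c(d,C_0)\, s^{1-r/d}$.
\end{theorem}

For example, about $\sqrt{s}$ lines are necessary and sufficient in the plane. The proof of Theorem \ref{t:planes} also recovers any fixed $s$-sparse two-dimensional image from about $\sqrt{s}$ random lines of its Fourier transform. For parallel lines, the worst case requires a number proportional to the sparsity, until every line is sampled \cite{BBW}.

\begin{remark}[Variation overestimates the number of blocks]
Let $\pi$ be the polynomial \eqref{peak}, with $\ell$ the largest odd integer not exceeding $s$. Given a plane through $a \in D$ and a unit vector $\omega$ normal to it, put $f(t) = \pi(\omega \cdot (t-a)/\sqrt{d})$. Then $|f| = \ell$ on the plane and $\nm{f}^2 \lesssim \ell$. So every weighted restriction $A$ to this plane satisfies $\nm{A(f)}^2 \gtrsim s \nm{A(1)}^2 \nm{f}^2$. By Example \ref{ex:poly}, every nondegenerate distribution of such operators has variation $\gtrsim \alpha s$ on $\bbU_{s,1}$.
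\end{remark}

\section{Technical ingredients for the proofs}\label{s:tools}

\subsection{Local Fourier expansions}

Every $f \in \bbU_{s,F}$ lies in a translation-invariant space of dimension at most $s$, namely the span of its exponentials. The key lemma uses only this fact.

\begin{lemma}[Reproducing multiplier]\label{l:filter}
Let $\bbV$ be a translation-invariant space of continuous functions on $\bbR^d$ with $\dim \bbV \leq s$. Let $Q$ be a box and $n \in \bbN$. There is $\sigma : \bbZ^d \to [0,1]$ with $\sum_\xi \sigma(\xi) \leq s(4n)^d$ such that
\begin{equation}\label{reproduce}
f(t) = \sum_{\xi \in \bbZ^d} \sigma(\xi)^n f_{Q,\xi}\, e_{Q,\xi}(t) \qquad \forall f \in \bbV,\ t \in \tfrac12 Q.
\end{equation}
The series converges absolutely.
\end{lemma}

\begin{proof}
By rescaling, assume that $Q = D$. Let $h = 1/(4n)$ and $B = [0,h]^d$. Let $\{\phi_j\}$ be an orthonormal basis of $\bbV|_B$ in $L^2(B)$. For $f \in \bbV$, $t \in \bbR^d$ and $y \in B$, the function $z \mapsto f(t-y+z)$ belongs to $\bbV$. Expanding it in this basis and evaluating at $z = y$ gives
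\[
f(t) = \sum_j \phi_j(y) \int_B f(t-y+z) \overline{\phi_j(z)} \D z .
\]
Averaging over $y \in B$ yields $f = Tf$, where
\[
Tg(t) = h^{-d} \sum_j \int_B \int_B \phi_j(y) \overline{\phi_j(z)}\, g(t-y+z) \D y \D z .
\]
The operator $T$ is convolution with a continuous kernel supported in $[-h,h]^d$. Moreover,
\[
T e_\xi = \sigma(\xi) e_\xi, \qquad \sigma(\xi) = h^{-d} \sum_j \Big| \int_B \phi_j \overline{e_\xi} \Big|^2 .
\]
Bessel's inequality in $L^2(B)$ gives $\sigma(\xi) \leq 1$. Parseval's identity in $L^2(D)$ gives $\sum_\xi \sigma(\xi) \leq s h^{-d}$.

Let $g$ be the periodic extension of $f|_D$. The right-hand side of \eqref{reproduce} is the Fourier series of the continuous function $T^n g$, and it converges absolutely by the Cauchy--Schwarz inequality. The kernel of $T^n$ is supported in $[-\frac14,\frac14]^d$. Hence $T^n g = T^n f = f$ on $\frac12 D$.
\end{proof}

Take $n=1$ and let $Q$ be the largest box in $D$ centred at $t$. Since $\sum \sigma^2 \leq 4^d s$, we obtain
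\begin{equation}\label{nikolskii}
|f(t)|^2 \leq \frac{2^d s}{\prod_i t_i(1-t_i)} \nm{f}^2, \qquad f \in \bbU_{s,F},\ t \in (0,1)^d.
\end{equation}
To discard the boundary layer and the very high frequencies, polynomial bounds are enough.

\begin{lemma}[Crude bounds]\label{l:crude}
Let $K = Cs^4F$ and $M = 3K^{1+d/2}$. For $f \in \bbU_{s,F}$, $0<\rho\leq 1/4$, a box $Q \subseteq D$ and $R \in \bbN$,
\begin{equation}\label{crude}
\nm{f}^2_{D \setminus D_\rho} \leq 2d\rho K \nm{f}^2, \qquad \sum_{|\xi|_\infty > R} |f_{Q,\xi}|^2 \leq \frac{d M^2 |Q|}{R} \nm{f}^2 .
\end{equation}
\end{lemma}

\begin{proof}
We first show that, for $d=1$,
\begin{equation}\label{markov}
\sup_{[0,1]} |f|^2 \leq K \nm{f}^2, \qquad \nm{f'} \leq 3K \nm{f}.
\end{equation}
Let $a = s/(s+1)$ and $q(z) = (1-z)\sum_{k=0}^{s^2-1} (az)^k$. Then $q(0)=1$ and $q(1)=0$. On the unit circle,
\[
|q(z)| \leq \frac{2}{1+a} \big(1+a^{s^2}\big) \leq \Big(1 + \frac{1}{2s}\Big)(1+2^{-s}) \leq \E^{1/s}.
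\]
By the maximum principle, $|q(z)| \leq \E^{1/s} \max\{1,|z|\}^{s^2}$ for all $z$. For $0 < h \leq h_0 = 1/(2s^3F)$, define
\[
P(z) = \prod_{j=1}^s q(z \E^{-\lambda_j h}) = \sum_{k=0}^{s^3} P_k z^k .
\]
Then $P_0 = 1$ and $|P| \leq \E^{3/2}$ on the unit circle, so $\sum_k |P_k|^2 \leq \E^3$. Since $P(\E^{\lambda_j h}) = 0$ for all $j$, we have $\sum_k P_k f(t+kh) = 0$. Therefore
\[
|f(t)|^2 \leq \E^3 \sum_{k=1}^{s^3} |f(t+kh)|^2 .
\]
For $0 \leq t \leq 1/2$, averaging over $h \in (0,h_0]$ gives $|f(t)|^2 \leq \E^3 \sum_k (kh_0)^{-1} \nm{f}^2 \leq K \nm{f}^2$. The case $t \geq 1/2$ follows by reflection.

Next, let $\{\phi_j\}$ be obtained by applying Gram--Schmidt to the distinct exponentials of $f$. The first bound gives $\sum_j |\phi_j(t)|^2 \leq K$. In this basis, differentiation has a triangular matrix $B$ with the exponents on its diagonal. The entries of $B + B^*$ are $\phi_k(1)\overline{\phi_j(1)} - \phi_k(0)\overline{\phi_j(0)}$, so its Frobenius norm is at most $2K$. The same bound holds for the strictly triangular part of $B$. Thus $\nm{B} \leq F + 2K \leq 3K$, which proves \eqref{markov}.

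For general $d$, apply \eqref{markov} one variable at a time. This gives the first bound in \eqref{crude}. Since $\partial_i f \in \bbU_{s,F}$, it also shows that $|f|$ and $|\partial_i f|$ are at most $M\nm{f}$ on $D$. These bounds persist when $Q$ is rescaled to $D$. After this rescaling, integration by parts bounds the Fourier coefficient in the $i$th variable by $3M\nm{f}/(2\pi|\xi_i|)$. Use Parseval's identity in the other variables, then sum over $|\xi_i| > R$ and over $i$.
\end{proof}

\begin{lemma}[Local sparsity]\label{l:local}
Let $n \in \bbN$ and $R = \lceil dM^2 4^n \rceil$. For every $f \in \bbU_{s,F}$ and every box $Q \subseteq D$, there is a combination $p_Q$ of at most $2s(4n)^d$ functions $e_{Q,\xi}$ with $|\xi|_\infty \leq R$ such that
\[
\nm{p_Q}_Q \leq \nm{f}_Q, \qquad \nm{f - p_Q}_{\frac12 Q} \leq 2^{1-n} \nm{f}.
\]
\end{lemma}

\begin{proof}
In \eqref{reproduce}, keep the terms with $\sigma(\xi) > 1/2$ and $|\xi|_\infty \leq R$. There are at most $2\sum \sigma$ of them. The first bound follows from $\sigma \leq 1$. By \eqref{crude}, the squares of the discarded coefficients sum to at most $4^{-n}\nm{f}_Q^2 + 4^{-n}\nm{f}^2$.
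\end{proof}

Our cutoff functions are built from the polynomial $G(u) = \mathbb{P}(\mathrm{Bin}(400n,u) \geq 200n)$, which has degree at most $400n$ and maps $[0,1]$ to itself. Hoeffding's inequality gives
\begin{equation}\label{G}
G \leq 2^{-n} \ \text{ on } [0,0.47], \qquad G \geq 1 - 2^{-n} \ \text{ on } [0.53,1].
\end{equation}

\subsection{A concentration estimate}

Let $\cN$ denote covering numbers and $B_p$ the unit ball of $\ell^p$ in $\bbC^N$. We use four standard facts; see \cite[Chpts.\ 8, 12]{FR} and \cite[Chpts.\ 3, 11]{LT}.
\begin{enumerate}[(A)]
\item \textit{Dual Sudakov.} For a seminorm $\nm{\cdot}_*$ and a standard Gaussian vector $g$, we have $\log \cN(B_2,\nm{\cdot}_*,u) \lesssim u^{-2} (\bbE \nm{g}_*)^2$.
\item \textit{Maurey.} If $\nm{c}_* = \max_{i \leq m} |a_i \cdot c|$ with $\nm{a_i}_\infty \leq 1$, then $\log \cN(B_1,\nm{\cdot}_*,u) \lesssim u^{-2} \log(2m)\log(2N)$.
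\item \textit{Dudley.} Let $0 \in H \subset \bbR^m$, $u_0 > 0$, and let $\varepsilon_i$ be independent random signs. Then
\[
\bbE \sup_{h \in H} \Big| \frac1m \sum_i \varepsilon_i h_i \Big| \lesssim u_0 + \frac{1}{\sqrt{m}} \int_{u_0}^\infty \sqrt{\log \cN(H,m^{-1/2}\nm{\cdot}_2,u)} \D u .
\]
\item \textit{Talagrand.} Let $Y = \sup_h |\sum_i h_i(X_i)|$, where the $X_i$ are independent and $h$ ranges over a countable set. Suppose that the summands are centred and bounded by $b$, and that each sum has variance at most $v$. Then $Y \lesssim \bbE Y + \sqrt{v\log(2/\epsilon)} + b\log(2/\epsilon)$ with probability at least $1-\epsilon$.
\end{enumerate}

\begin{lemma}\label{l:conc}
Let $T = B_2 \cap \sqrt{k} B_1$, and let $a_1,\ldots,a_m$ be independent random vectors in $\bbC^N$. Suppose that $\frac1m \sum_i \bbE|a_i \cdot c|^2 \leq \beta$ on $T$ and that, almost surely, $a_i = a_i' + a_i''$ with $\nm{a_i'}_2^2 \leq \Phi$ and $\nm{a_i''}_\infty^2 \leq \Phi/k$. Put
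\[
\tau = \frac{\Phi}{m} \left[ \log^3(2m) \log(2N) + \log(2/\epsilon) \right].
\]
Then, with probability at least $1-\epsilon$,
\[
Y := \sup_{c \in T} \Big| \frac1m \sum_i \big( |a_i \cdot c|^2 - \bbE |a_i \cdot c|^2 \big) \Big| \lesssim \sqrt{\beta\tau} + \tau .
\]
\end{lemma}

\begin{proof}
Condition on the $a_i$ and let $\nm{c}_* = \max_i |a_i \cdot c|$. This is at most $2\sqrt{\Phi}$ on $T$. Cover $T$ using (A) for the seminorm $\max_i |a_i' \cdot c|$, and using (B) for $\max_i |a_i'' \cdot c|$. Intersecting the two covers gives
\[
\log \cN(T,\nm{\cdot}_*,u) \lesssim u^{-2}\, \Phi \log(2m)\log(2N).
\]
Let $\varrho^2 = \sup_{c \in T} \frac1m \sum_i |a_i \cdot c|^2 \leq Y + \beta$. The map $c \mapsto (|a_i \cdot c|^2)_i$ is $2\varrho$-Lipschitz from $(T,\nm{\cdot}_*)$ to $(\bbR^m,m^{-1/2}\nm{\cdot}_2)$. Hence (C), with $u_0 = 2\varrho\sqrt{\Phi/m}$, bounds the associated Rademacher average by $C\varrho\sqrt{\tau}$. Symmetrization gives $\bbE Y \lesssim \sqrt{\tau}\sqrt{\bbE Y + \beta}$, and so $\bbE Y \lesssim \sqrt{\beta\tau} + \tau$. Finally, apply (D) to a countable dense subset of $T$, with $b = 4\Phi/m$ and $v = 4\Phi\beta/m$.
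\end{proof}

\section{Proof of Theorems \ref{t:sparse}, \ref{t:main} and \ref{t:points}}

\begin{proof}[Proof of Theorem \ref{t:sparse}]
Let $\rho = \eta^2/(64dK)$. Then $\log(1/\rho) \lesssim L$, and Lemma \ref{l:crude} gives
\begin{equation}\label{layer}
\nm{f}_{D \setminus D_{2\rho}} \leq \tfrac14 \eta \nm{f} \qquad \forall f \in \bbU_{s,F}.
\end{equation}
Choose $n \lesssim L$ so large that
\[
\kappa := 2^{-n} |\cQ_\rho| (4/\rho)^{d/2} \leq \frac{\eta}{12d}.
\]

\textit{Step 1: the dictionary.} For $0 \leq j \leq J$, let $H_j(t) = G(2^{-t/\ell'_j})$. This is a sum of at most $400n+1$ real exponentials. By \eqref{G}, it is within $2^{-n}$ of $1$ for $0 \leq t \leq 0.9\ell'_j$, and within $2^{-n}$ of $0$ for $t \geq 1.1\ell'_j$. Define
\[
w_{I_0}(t) = 1 - H_0(t) - H_0(1-t), \qquad w_{I_j} = H_{j-1} - H_j, \qquad w_{1-I_j}(t) = w_{I_j}(1-t)
\]
for $1 \leq j \leq J$. Since $0.9\ell'_j > \frac34\ell_j$ and $1.1\ell'_{j-1} < \frac54\ell_j$, each $w_I$ is bounded by $2^{-n}$ on $[0,1] \setminus \frac12 I$. These functions sum to $1 - H_J(t) - H_J(1-t)$. Let $w_Q$, $Q \in \cQ_\rho$, be their tensor products, and put $W = \sum_Q w_Q$. Then
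\begin{equation}\label{windows}
|w_Q|, |W| \leq 1 \ \text{on } D, \qquad |w_Q| \leq 2^{-n} \ \text{on } D \setminus \tfrac12 Q, \qquad |1-W| \leq 2d\,2^{-n} \ \text{on } D_{2\rho}.
\end{equation}
The dictionary consists of the functions $w_Q e_{Q,\xi}$ with $Q \in \cQ_\rho$ and $|\xi|_\infty \leq R$, where $R$ is as in Lemma \ref{l:local}. Each has $O(n^d)$ terms, with exponents of size $O((n+R)/\rho)$. Since $\log R \lesssim L$, this proves (i) and the bound on $N$.

\textit{Step 2: proof of (ii).} A combination of atoms has the form $\sum_Q w_Q p_Q$, where $p_Q$ is a combination of the $e_{Q,\xi}$ and $\sum_Q \nm{p_Q}_Q^2 = \nm{c}_2^2$. The cube is covered by at most $(4/\rho)^d$ translates of $Q$, so periodicity gives
\begin{equation}\label{periodic}
\nm{p_Q} \leq (4/\rho)^{d/2} \nm{p_Q}_Q .
\end{equation}
By \eqref{windows}, \eqref{periodic} and (W2),
\[
\Big\| \sum_Q w_Q p_Q \Big\| \leq \Big\| \sum_Q \mathbf{1}_{\frac12 Q} |p_Q| \Big\| + \kappa \nm{c}_2 \lesssim \nm{c}_2 .
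\]

\textit{Step 3: proof of (iii).} Take the $p_Q$ from Lemma \ref{l:local}. Together they have at most $2s(4n)^d|\cQ_\rho| \lesssim sL^{2d}$ terms, and $\sum_Q \nm{p_Q}_Q^2 \lesssim \nm{f}^2$ by (W2). Write
\[
f - \sum_Q w_Q p_Q = (1-W) f + \sum_Q w_Q (f - p_Q).
\]
By \eqref{layer} and \eqref{windows}, the first term has norm at most $(\eta/2 + 2d\kappa)\nm{f}$. Splitting $D$ into $\frac12 Q$ and its complement gives
\[
\nm{w_Q(f-p_Q)} \leq \big( 2^{1-n} + 2^{-n} + 2^{-n}(4/\rho)^{d/2} \big) \nm{f}.
\]
The total error is at most $(\eta/2 + 2d\kappa + 4\kappa)\nm{f} \leq \eta\nm{f}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Write $\Phi = \Phi(\bbU_{s^+,F^+})$. Apply Theorem \ref{t:sparse} with $2s$ in place of $s$ and $\eta = 1/(2m)$. Let $k \lesssim sL^{2d}$ be the sparsity in (iii), and write $\Psi c = \sum_j c_j\psi_j$. By (i), if $c$ is $k$-sparse and $f \in \bbU_{2s,F}$, then $\Psi c$ and $f - \Psi c$ lie in $\bbU_{s^+,F^+}$.

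Let $a_i = (A_i(\psi_j))_{j}$. By (ii), almost surely, $|a_i \cdot c|^2 \lesssim \Phi\nm{c}_2^2$ for all $k$-sparse $c$. Hence the $k$ largest entries of $a_i$ form a vector $a_i'$ with $\nm{a_i'}_2^2 \lesssim \Phi$, and the remainder satisfies $\nm{a_i''}_\infty^2 \lesssim \Phi/k$. Also $\frac1m\sum_i \bbE|a_i \cdot c|^2 \lesssim \beta\nm{c}_2^2$, by \eqref{nondeg} and (ii). So Lemma \ref{l:conc} applies. We work on its event.

Let $f \in \bbU_{2s,F}$ with $\nm{f} = 1$, and let $g = \Psi c$ be given by (iii). Then $c \in CT$. Since $|A_i(f)| \leq \sqrt{\Phi}$ and $|A_i(f-g)| \leq \eta\sqrt{\Phi}$, the numbers $|A_i(f)|^2$ and $|A_i(g)|^2$ differ by at most $3\eta\Phi \leq 2\Phi/m$. The same is true of their expectations. Therefore
\[
\big| \nm{f}_m^2 - \bbE\nm{f}_m^2 \big| \lesssim \sqrt{\beta\tau} + \tau, \qquad \tau = \frac{\Phi}{m}\left[L^4 + \log(2/\epsilon)\right].
\]
By \eqref{meascond}, the left-hand side is at most $\alpha/2$. This proves \eqref{empnd}.

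We deduce \eqref{errbd} as in \cite{ACD}. Fix $u \in \bbU_{s,F}$. When \eqref{empnd} holds,
\[
\tfrac12\alpha \nm{\hat{x}-u}^2 \leq \nm{\hat{x}-u}_m^2 \leq 2\cL(\hat{x}) + 2\cL(u) \leq 8\nm{x-u}_m^2 + 8\chi + 2\gamma .
\]
Projection onto the ball of radius $\theta$ is a contraction that fixes $x$, so $\nm{x - \check{x}} \leq \nm{x-u} + \nm{\hat{x}-u}$. On the exceptional event we use $\nm{x-\check{x}} \leq 2\theta$. Now take expectations, apply \eqref{nondeg}, and take the infimum over $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:points}]
Let $\rho$ be as in \eqref{density}, let $k = 2s \cdot 4^d$, and let $M$ be the constant of Lemma \ref{l:crude} for $2s$. Take $f \in \bbU_{2s,F}$ with $\nm{f}=1$. For $Q \in \cQ_\rho$, apply Lemma \ref{l:filter} with $n=1$. Let $p_Q$ be the part of the series with $|\xi|_\infty \leq R$, and let $c_Q$ be its coefficient vector. Since $\sum\sigma^2 \leq k$, the Cauchy--Schwarz inequality and \eqref{crude} give
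\[
\nm{c_Q}_2 \leq \nm{f}_Q, \qquad \nm{c_Q}_1 \leq \sqrt{k}\,\nm{f}_Q, \qquad \sup_{\frac12 Q} |f - p_Q| \leq M\sqrt{dk/R}.
\]
Put $g = \sum_Q \mathbf{1}_{\frac14 Q}\, p_Q$. Since $1/\nu \lesssim L^d$ on $D_\rho$, we can choose $R \leq \E^{CL}$, independently of $f$, so that $\nm{f-g}_{D_\rho} \leq 1/100$ and, almost surely, $\nm{f-g}_m \leq 1/100$.

For each $Q$, consider the random vector
\[
a = \nu(t)^{-1/2}\, \mathbf{1}_{\frac14 Q}(t)\, \big(e_{Q,\xi}(t)\big)_{|\xi|_\infty \leq R}, \qquad t \sim \nu .
\]
By (W2), $\nm{a}_\infty^2 \lesssim L^d$. Also $\bbE|a \cdot c|^2 \leq \nm{c}_2^2$. Apply Lemma \ref{l:conc} with $a' = 0$, $\beta = 1$, $\Phi \lesssim sL^d$ and failure probability $\epsilon/|\cQ_\rho|$. The function $\log^3(2m)/m$ is eventually decreasing, so the condition on $m$ makes $\tau$ smaller than any prescribed constant. With probability at least $1-\epsilon$, simultaneously for all $f$, properties (W3) and (W2) then give
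\[
\big| \nm{g}_m^2 - \nm{g}_{D_\rho}^2 \big| \leq C\sqrt{\tau} \sum_Q \nm{f}_Q^2 \leq \frac{1}{100}.
\]
Since $0.99 \leq \nm{f}_{D_\rho}^2 \leq 1$, we obtain $\frac12 \leq \nm{f}_m^2 \leq \frac32$. This proves \eqref{empnd}, and \eqref{errbd} follows as before.
\end{proof}

\section{Proof of Theorems \ref{t:fast}, \ref{t:planes} and \ref{t:lower}}\label{s:last}

We use the following result, in which $\widehat{Y}$ is the discrete Fourier transform of $Y$.

\begin{theorem}[{Hassanieh, Indyk, Katabi and Price \cite[\S 4]{HIKP}}]\label{t:hikp}
Let $N \geq 2$ be a power of two, $k \in \bbN$ and $0<\delta<1$. There is a randomized algorithm which, given access to the entries of $Y \in \bbC^N$, uses $O(k \log N \log(N/\delta))$ operations and lists the nonzero entries of a vector $X$. With probability at least $2/3$,
\[
\nm{\widehat{Y} - X}_2 \leq C \min_{k\text{-sparse } X'} \nm{\widehat{Y} - X'}_2 + \delta \nm{\widehat{Y}}_2 .
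\]
\end{theorem}

\begin{proof}[Proof of Theorems \ref{t:fast} and \ref{t:planes}]
\textit{Step 1: reduction to a periodic problem.} Let $\rho$ be as in \eqref{layer} and $n = \lceil C_1 L \rceil$, where $C_1$ is chosen below. For $Q \in \cQ_\rho$, use affine coordinates $\tau \in [-\frac12,\frac12]^d$ on $Q$ and put
\[
v_Q = \prod_{i=1}^d G\big(\tfrac34 \cos^2(\pi\tau_i)\big).
\]
This is a trigonometric polynomial of degree at most $400n$ in each variable, with values in $[0,1]$. By \eqref{G}, $v_Q \geq 1 - d2^{-n}$ on $\frac14 Q$ and $v_Q \leq 2^{-n}$ on $Q \setminus \frac12 Q$.

Let $k = 2s(4n)^d(800n+1)^d \lesssim sL^{2d}$ and $R' = R + 400n$, with $R$ as in Lemma \ref{l:local}. Let $E(y)$ be the distance in $L^2(Q)$ from $y$ to the combinations of $k$ functions $e_{Q,\xi}$ with $|\xi|_\infty \leq R'$. Put $y_Q = v_Q x$.

Take any $u \in \bbU_{s,F}$ with $\nm{x-u} \leq \nm{x}$, so that $\nm{u} \leq 2\nm{x}$. Let $p_Q$ be its approximant from Lemma \ref{l:local}. Comparing $y_Q$ with $v_Q p_Q$ gives
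\begin{equation}\label{Ebound}
E(y_Q) \leq \nm{x-u}_Q + \nm{v_Q(u-p_Q)}_Q \leq \nm{x-u}_Q + 8 \cdot 2^{-n}\nm{x}.
\end{equation}
Suppose that for each $Q$ we find a trigonometric polynomial $\tilde{y}_Q$ with
\begin{equation}\label{periodicgoal}
\nm{y_Q - \tilde{y}_Q}_Q \lesssim E(y_Q) + 2^{-n}\nm{y_Q}_Q ,
\end{equation}
where the implied constant is absolute. Set $\hat{x} = \sum_Q \mathbf{1}_{\frac14 Q}\, \tilde{y}_Q$. By \eqref{Ebound},
\[
\nm{x - \hat{x}}_{\frac14 Q} \lesssim \nm{x-u}_Q + 2^{-n}\nm{x}.
\]
By \eqref{layer}, the norm of $x$ outside these boxes is at most $\nm{x-u} + \frac12\eta\nm{x}$. Summing squares over the boxes and using (W2), we get
\[
\nm{x - \hat{x}} \leq C\nm{x-u} + \big( \tfrac12\eta + C 2^{-n}|\cQ_\rho|^{1/2} \big)\nm{x}.
\]
For large $C_1$, taking the infimum over $u$ gives \eqref{algbd}.

It remains to achieve \eqref{periodicgoal} with failure probability $\epsilon' = \epsilon/|\cQ_\rho|$. Identify $Q$ with the torus $\bbR^d/\bbZ^d$, write $y = y_Q$, and fix a $k$-term polynomial $q$ that attains $E(y)$. Hats now denote Fourier coefficients.

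\textit{Step 2: pointwise samples.} Let $P$ be the least power of two exceeding $2R'$. Put $N = P^d$ and $z = (1,P,\ldots,P^{d-1})$. The map $\xi \mapsto \xi \cdot z \bmod N$ is injective on $\{|\xi|_\infty \leq R'\}$, and it is inverted by reading off digits. Draw $t_0$ uniformly from the torus, and apply Theorem \ref{t:hikp} with $\delta = 2^{-n}$ to
\[
Y_l = y(t_0 + lz/N), \qquad l = 0,\ldots,N-1.
\]
Each of these points is uniformly distributed. By Markov's inequality, with probability at least $0.98$, the root mean squares of $y-q$ and $y$ on them are at most $10E(y)$ and $10\nm{y}$. The samples of $q$ have a $k$-sparse transform which, when normalized by $1/N$, has the entry $\hat{q}(\xi)e_\xi(t_0)$ at $\xi \cdot z$.

Discard the entries of $X$ that correspond to no admissible $\xi$, and undo the phases. With probability at least $0.65$, the resulting polynomial lies within distance $\Delta = CE(y) + 10 \cdot 2^{-n}\nm{y}$ of $q$.

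Repeat this $O(\log(2/\epsilon'))$ times. With probability at least $1-\epsilon'$, more than half of the candidates lie within $\Delta$ of $q$. Among balls that are centred at a candidate and contain more than half of the candidates, choose a smallest one. Its radius is at most $2\Delta$, so its centre lies within $3\Delta$ of $q$. This gives \eqref{periodicgoal}.

Each entry of $Y$ costs one evaluation of $x$ and $O(n)$ operations. Distances between candidates are computed from their coefficient lists. Since $\log N \lesssim L$, the total cost is at most $CsL^C\log^2(2/\epsilon)$. This proves Theorem \ref{t:fast}.

\textit{Step 3: plane samples.} Independently draw $t_0$ uniformly from the torus and $\omega_1,\ldots,\omega_r$ uniformly from $[-1,1]^d$. For a square-integrable $g$ on the torus, let
\[
X_\xi(g) = \int_{[0,1]^r} (g\,\overline{e_\xi}) \Big( t_0 + \sum_l \tau_l\omega_l \Big) \D\tau .
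\]
After reduction modulo $1$, this uses the values of $g$ on $O(1)$ planes, which do not depend on $\xi$. Averaging over $t_0$ shows that $\bbE X_\xi(g) = \hat{g}(\xi)$. By Parseval's identity in $t_0$, the variance is
\[
V_\xi = \sum_{\zeta \neq 0} |\hat{g}(\xi+\zeta)|^2 \left( \bbE \frac{\sin^2(\pi\zeta\cdot\omega_1)}{(\pi\zeta\cdot\omega_1)^2} \right)^{r} \leq \sum_{\zeta \neq 0} \frac{|\hat{g}(\xi+\zeta)|^2}{|\zeta|_\infty^{r}} .
\]
Here we used that $\zeta\cdot\omega_1$ has density at most $1/|\zeta|_\infty$ and that $\int_{\bbR} \sin^2(\pi u)/(\pi u)^2 \D u = 1$. Since $r<d$, the sum of $|\zeta|_\infty^{-r}$ over any $2k$ distinct nonzero lattice points is $O(k^{1-r/d})$. Hence
\begin{equation}\label{varsum}
\sum_{\xi \in S} V_\xi \lesssim k^{1-r/d}\nm{g}^2 \qquad \text{whenever } |S| \leq 2k.
\end{equation}
Average $b$ independent copies of $X_\xi(g)$. Then take medians of the real and imaginary parts of $O(\log(R'n/\epsilon'))$ such averages, and call the result $\tilde{g}(\xi)$. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-\epsilon'/n$ we have $|\tilde{g}(\xi) - \hat{g}(\xi)|^2 \leq 8V_\xi/b$ for all $|\xi|_\infty \leq R'$. With $b = \lceil Ck^{1-r/d} \rceil$, \eqref{varsum} gives
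\begin{equation}\label{topk}
\nm{(\tilde{g} - \hat{g})_S}_2 \leq \tfrac14 \nm{g}
\end{equation}
for every set $S$ of at most $2k$ such frequencies.

Start with $q_0 = 0$. Given $q_j$, use fresh planes to estimate $g = y - q_j$. Let $q_{j+1}$ keep the $k$ largest entries of $w = \hat{q}_j + \tilde{g}$ among the frequencies $|\xi|_\infty \leq R'$. Let $S$ be the union of the spectra of $q$ and $q_{j+1}$. By the choice of $q_{j+1}$, we have $\nm{(w - \hat{q}_{j+1})_S}_2 \leq \nm{(w - \hat{q})_S}_2$. Also $w - \hat{q} = (\tilde{g} - \hat{g}) + (\hat{y} - \hat{q})$. Thus \eqref{topk} yields
\[
\nm{y - q_{j+1}} \leq E(y) + 2\nm{(w - \hat{q})_S}_2 \leq \tfrac12\nm{y - q_j} + 3E(y).
\]
With probability at least $1-\epsilon'$, we reach $\nm{y - q_n} \leq 2^{-n}\nm{y} + 6E(y)$, which is \eqref{periodicgoal}. The total number of planes is
\[
\lesssim |\cQ_\rho| \cdot n \cdot k^{1-r/d} \cdot \log(R'n/\epsilon') \lesssim s^{1-r/d} L^{3d-2r+2} \log(2/\epsilon).
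\]
They can all be drawn in advance. This proves Theorem \ref{t:planes}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Let $\ell$ be the largest odd integer not exceeding $s^{1/d}$. The function
\begin{equation}\label{peak}
\pi(\tau) = \frac{\sin(\ell\arcsin\tau)}{\tau}, \qquad |\tau| \leq 1,
\end{equation}
is a polynomial of degree $\ell-1$. It satisfies $|\pi(\tau)| \lesssim \min\{\ell,1/|\tau|\}$, and $|\pi(\tau)| \gtrsim \ell$ for $|\tau| \leq 1/\ell$. By Example \ref{ex:poly}, for each $a \in D$ the product $\pi_a(t) = \prod_i \pi(t_i - a_i)$ lies in the closure of $\bbU_{s,1}$.

Let $P = \lfloor c_1\ell \rfloor$, where $c_1 = c_1(d,C_0)$ is small. If $P=0$, then $s$ is bounded, and the claim follows because at least one sample is needed to distinguish the inputs $\pm 1$. Otherwise, divide $D$ into $P^d$ equal cubes. For the cube with centre $a$, let $x_a$ equal $\pi_a$ on this cube and $0$ elsewhere. The bounds on $\pi$ give
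\[
\nm{\pi_a - x_a}^2 \lesssim (P/\ell)\nm{\pi_a}^2 .
\]
For small $c_1$, the distance from $\pm x_a$ to $\bbU_{s,1}$ is therefore at most $\nm{x_a}/(4C_0)$. Success on the input $\pm x_a$ then requires an error of at most $\frac34\nm{x_a}$. No single output achieves this for both signs.

Choose the cube and the sign uniformly at random, and fix the randomness of the method. On the zero input, the method queries at most $m$ planes, and each meets $O(P^r)$ cubes. If they all miss the chosen cube, then the method makes the same queries and gives the same output on $x_a$ and $-x_a$. Its average success probability is thus at most $\frac12 + CmP^{r-d}$. Since this is at least $2/3$, we conclude that $m \gtrsim P^{d-r} \geq c(d,C_0)\, s^{1-r/d}$.
\end{proof}

\end{document}
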